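# A SHARP THRESHOLD FOR CONVERGENCE OF THE SERIOUS ITERATES IN THE PROXIMITY CONTROL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bundle algorithm of Noll, Prot and Rondepierre halves its proximity parameter whenever a serious step achieves a fraction $\Gamma$ of the predicted decrease, and it puts no lower bound on that parameter. Its accumulation points are known to be critical. We ask whether the serious iterates converge. Consider the algorithm without second order term, applied to a maximum of finitely many analytic or $C^1$ semialgebraic functions, with bounded level sets and the usual linearized model. We prove that convergence is guaranteed if and only if $\Gamma>\frac12$. Above this threshold the iterates have finite length, whatever working models are used. For $\Gamma\le\frac12$ they can accumulate on a whole circle. For maximum eigenvalue functions of polynomial matrices, convergence fails for every $\Gamma$. Both counterexamples use the ideal model as working model and hold on open sets of initial data.

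**Key words:** *bundle methods, proximity control, convergence of iterates, minimax problems, eigenvalue optimization*

**Mathematics Subject Classification:** *49J52, 65K05, 90C26, 90C47*

## 1 Introduction

The proximity control algorithm of Noll, Prot and Rondepierre [10] addresses the program

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

for nonsmooth and nonconvex $f$. If $f$ has a strong model and the initial level set is bounded, then every accumulation point $\bar x$ of the serious iterates $x^j$ satisfies $0\in\partial f(\bar x)$; see [10, Theorem 5.1]. We investigate when this can be strengthened to convergence of the whole sequence. We do so for two classes of objectives treated in [10], finite maxima of smooth functions and maximum eigenvalue functions.

For analytic or semialgebraic data one expects convergence from the Kurdyka–Łojasiewicz inequality [8]. This is confirmed for smooth descent methods by Absil, Mahony and Andrews [1], for memorized steplengths by Noll and Rondepierre [11], and for subgradient-oriented methods with a strict standard model by Noll [9]. Closest to our setting is Pauwels [12], who builds on [3, 4] to prove convergence of bounded composite Gauss–Newton sequences for definable data. For bundle methods on weakly convex functions see Atenas, Sagastizábal, Silva and Solodov [2] and Xu, Li and Pong [15].

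As far as we know, the results for nonconvex composite objectives all keep the proximity parameter $\tau$ away from zero. In [12], for instance, it is reset to a fixed value at each iteration. The algorithm of [10] instead carries $\tau$ from one serious step to the next, and halves it when the ratio of actual to predicted decrease is at least $\Gamma$. Hence $\tau$ may tend to zero geometrically, and the usual estimate $f(x^j)-f(x^{j+1})\ge c\|x^{j+1}-x^j\|^2$ is lost.

We show that the outcome then depends on $\Gamma$, which plays no role in the global convergence theory of [10]. Take the algorithm without second order term, and assume bounded level sets.

- If $f$ is a finite maximum of analytic or $C^1$ semialgebraic functions and $\Gamma>\frac12$, the serious iterates have finite length and converge to a critical point (Theorem 4.2).
- There is a maximum of polynomials for which, whenever $\Gamma\le\frac12$, the iterates accumulate on a circle, for an open set of initial data (Theorem 6.1).
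- There is a maximum eigenvalue function of a polynomial matrix for which convergence fails for every $\Gamma$, again on an open set (Theorem 7.1).

If halving is replaced by multiplication with $\kappa\in(0,1)$, the first statement holds for $\Gamma+\kappa>1$. For $\Gamma+\kappa<1$ it fails already for four quadratics in the plane (Theorem 5.1). In all counterexamples the working model is the ideal model, as in [10, Example 10.1].

The threshold has a simple explanation. Near the limit value $f^*$, the model of a max-function predicts that nearly all of the gap $f(x)-f^*$ can be removed by a short step. Once $\tau$ is small, a step which earns a halving of $\tau$ therefore multiplies the gap by about $1-\Gamma$ or less. For $\Gamma>\frac12$ the gap shrinks faster than $\tau$, and this keeps the steps short.

Nonconvergent sequences for other methods are constructed in [5] and [14]. The latter also uses a slowly turning spiral, as we do in Section 6.

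**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, $\partial f$ for the Clarke subdifferential and $\lambda_1$ for the largest eigenvalue.

## 2 Models and Memory Element

A *max-function* is a function $f=\max_{1\le i\le r}f_i$ with pieces $f_i$ of class $C^1$. Its model is

$$\phi(y,x)=\max_{1\le i\le r}\ f_i(x)+\nabla f_i(x)^\top(y-x). \tag{2.1}$$

For $f=\lambda_1\circ F$ the model is

$$\phi(y,x)=\lambda_1\big(F(x)+F'(x)(y-x)\big), \tag{2.2}$$

and a convex $f$ may be given the model $\phi(y,x)=f(y)$. These are the choices made in [10].

We recall Algorithm 1 of [10], with second order term $Q=0$. Its parameters are $0<\gamma<\widetilde\gamma<\Gamma<1$. Its *initial data* are a point $x^1$ and a value $\tau>0$. The algorithm stops if the current iterate $x$ is critical. Otherwise it takes a convex working model with $\phi_k(\cdot,x)\le\phi(\cdot,x)$ and $\phi_k(x,x)=f(x)$, and computes the solution $y$ of the tangent program

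$$\min_{y\in\mathbb R^n}\ \phi_k(y,x)+\tfrac\tau2\|y-x\|^2. \tag{2.3}$$

With the predicted decrease $\pi=f(x)-\phi_k(y,x)>0$ it forms

$$\rho=\frac{f(x)-f(y)}{\pi},\qquad \widetilde\rho=\frac{f(x)-\phi(y,x)}{\pi}.$$

If $\rho<\gamma$, then $y$ is a null step. In that case $\tau$ is doubled if $\widetilde\rho\ge\widetilde\gamma$ and kept otherwise, the working model is updated, and (2.3) is solved again. Under the update rules of [10] this inner loop is finite [10, Lemma 4.2]. We shall not need those rules.

If $\rho\ge\gamma$, then $y$ is the next serious iterate, and the next inner loop starts with the memory element

$$\tau^\sharp=\begin{cases}\tau&\text{if }\rho<\Gamma,\\ \kappa\tau&\text{if }\rho\ge\Gamma.\end{cases} \tag{2.4}$$

In [10] one has $\kappa=\frac12$. We allow any $\kappa\in(0,1)$. The values of $\tau,\pi,\rho$ at the accepted step from $x^j$ to $x^{j+1}$ are denoted by $\tau_j,\pi_j,\rho_j$.

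**Lemma 2.1.** *Let $y$ solve (2.3) and put $s=\|y-x\|$. Let $t>0$ and $\|z-x\|\le t$. Then*

$$\pi\ge\tau s^2, \tag{2.5}$$

$$\pi\ge f(x)-\phi(z,x)-\tfrac14\tau t^2, \tag{2.6}$$

$$\pi\ge\min\{1,s/t\}\,\big(f(x)-\phi(z,x)\big). \tag{2.7}$$

*Proof.* The vector $\tau(x-y)$ is a subgradient of $\phi_k(\cdot,x)$ at $y$, and $\phi_k\le\phi$. Hence for every $z'$

$$\pi\ge f(x)-\phi(z',x)+\tau(x-y)^\top(z'-y)\ge f(x)-\phi(z',x)+\tau s\big(s-\|z'-x\|\big).$$

The choices $z'=x$ and $z'=z$ give (2.5) and (2.6). For (2.7) take $z'=x+\min\{1,s/t\}(z-x)$ and use convexity of $\phi(\cdot,x)$. □

**Remark 2.2.** Our counterexamples have the form $f=\max\{f_0,\|x\|^2-9\}$, so their level sets are bounded. We always take $\phi_k=\phi$, and compute the step $x^+$ from the model $\phi_0$ of $f_0$. This is legitimate if $\|x\|,\|x^+\|\le2$ and the values $f_0(x)$, $f_0(x^+)$, $\phi_0(x^+,x)$ exceed $-5$. Indeed, $\phi\ge\phi_0$ then holds with equality at $x^+$, so the extra piece changes neither the step nor $\rho$. These conditions will hold in each example. Moreover, $x^+\ne x$ implies that $x$ is not critical, so the algorithm does not stop.

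## 3 Analysis of the Model

We call a function *tame* if its restriction to every compact box is globally subanalytic. Real analytic functions and semialgebraic functions are tame. We use the following facts [6, 7].

Globally subanalytic sets form an o-minimal structure. Sets and functions defined from them by first order formulas are therefore globally subanalytic, and a globally subanalytic family of nonempty sets has a globally subanalytic selection. Further, a globally subanalytic function $g$ on $(0,\epsilon)$ either vanishes near $0$ or has a convergent Puiseux expansion. In the second case there are $c\ne0$ and $q\in\mathbb Q$ with

$$g(e)=c\,e^q(1+o(1)),\qquad e\,g'(e)=c\,e^q(q+o(1))\qquad(e\to0^+). \tag{3.1}$$

The next lemma says that a short step brings the model almost down to any nearby lower level, even a critical one. The device of following a curve of worst points comes from Kurdyka [8].

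**Lemma 3.1.** *Let $f$ be a max-function with tame pieces and model (2.1), or a tame convex function serving as its own model. Let $B$ be a compact box, $f^*\in\mathbb R$ and $\eta\in(0,1)$. Then there exist $a\in(0,\frac12)$ and $\bar e\in(0,1)$ with the following property. If $x\in B$ and $e=f(x)-f^*\in(0,\bar e]$, then some $z$ satisfies*

$$\|z-x\|\le e^a,\qquad f(x)-\phi(z,x)\ge(1-\eta)e. \tag{3.2}$$

*Proof.* i) For $x\in B$ with $f(x)>f^*$ put

$$D(x)=\min\Big\{1,\ \inf\big\{\|z-x\|:\phi(z,x)\le f^*+\eta(f(x)-f^*)\big\}\Big\}.$$

Let $m(e)$ be the supremum of $D$ on $\{x\in B:f(x)=f^*+e\}$, with $m(e)=0$ if this set is empty. The function $m$ is globally subanalytic. It suffices to prove $m(e)\to0$, because (3.1) then gives $m(e)<e^a$ for some $a\in(0,\frac12)$ and all small $e$.

If $\phi(\cdot,x)=f$, this follows from compactness. Any sequence in $B$ whose values decrease to $f^*$ has a subsequence converging to a point $z$ with $f(z)=f^*$, and $D\to0$ along that subsequence.

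ii) Now consider (2.1), and suppose $m(e)\not\to0$. By (3.1) there is $D_0>0$ with $m(e)>D_0$ for all small $e$. Select a globally subanalytic curve $x(e)\in B$ with

$$f(x(e))=f^*+e,\qquad D(x(e))>D_0.$$

Its coordinates are bounded, so (3.1) gives $e\,x'(e)\to0$. Put $z(e)=x(e)-e\,x'(e)$ and $g_i(e)=f_i(x(e))-f^*$. Then $g_i(e)\le e$, and by the chain rule

$$\phi(z(e),x(e))-f^*=\max_i\ \big(g_i(e)-e\,g_i'(e)\big).$$

If $g_i$ vanishes near $0$, so does its term in this maximum. Otherwise that term equals $c_ie^{q_i}(1-q_i+o(1))$. For $q_i\ge1$ this is $o(e)$. For $q_i<1$ the inequality $g_i(e)\le e$ forces $c_i<0$, so the term is negative for small $e$.

Hence the maximum is at most $\eta e$ for small $e$. This gives $D(x(e))\le\|e\,x'(e)\|\to0$, a contradiction. □

## 4 Convergence of the Serious Iterates

In this section $f$ and $\phi$ are as in Lemma 3.1, the set $\{x:f(x)\le f(x^1)\}$ is bounded, and the algorithm produces infinitely many serious steps. We put

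$$f^*=\lim_j f(x^j),\qquad e_j=f(x^j)-f^*>0,\qquad s_j=\|x^{j+1}-x^j\|.$$

The acceptance test reads $e_j-e_{j+1}=\rho_j\pi_j\ge\gamma\pi_j$.

**Lemma 4.1.** *If $\Gamma+\kappa>1$, there exist $b\in(0,1)$ and $c>0$ such that $\tau_j\ge c\,e_j^{\,b}$ for all $j$.*

*Proof.* Choose $\eta\in(0,\frac12)$ so small that $\vartheta:=1-\Gamma(1-2\eta)<\kappa$. Take $a,\bar e$ from Lemma 3.1, for a box containing the iterates. Choose $b\in[1-2a,1)$ with $\vartheta^b\le\kappa$, and put $\sigma_j=\tau_j/e_j^{\,b}$. It suffices to show that

$$\sigma_{j+1}\ge\min\{\sigma_j,\kappa\eta\}\qquad\text{whenever } e_j\le\bar e.$$

Recall that $e_{j+1}<e_j$ and that the inner loop never decreases $\tau$. If $\rho_j<\Gamma$, then $\tau_{j+1}\ge\tau_j$, hence $\sigma_{j+1}\ge\sigma_j$. If $\sigma_j>\eta$, then $\sigma_{j+1}\ge\kappa\sigma_j>\kappa\eta$.

There remains the case $\rho_j\ge\Gamma$ and $\sigma_j\le\eta$. Here $\tau_je_j^{2a}\le\eta e_j$, so (2.6) and (3.2) give $\pi_j\ge(1-2\eta)e_j$. Therefore

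$$e_{j+1}\le e_j-\Gamma\pi_j\le\vartheta e_j,$$

and $\sigma_{j+1}\ge\kappa\vartheta^{-b}\sigma_j\ge\sigma_j$. □

**Theorem 4.2.** *Let $f$ be a max-function with tame $C^1$ pieces and model (2.1), or a tame convex function serving as its own model. Suppose $\{x:f(x)\le f(x^1)\}$ is bounded, $Q=0$ and $\Gamma+\kappa>1$. Then, for any choice of working models, an infinite sequence of serious iterates has finite length and converges to a critical point of $f$.*

*Proof.* i) Keep $\eta,a,b,c,\bar e$ from the proof of Lemma 4.1, and put $\nu=(1-b)/2\in(0,a]$. Let $e_j\le\bar e$. By (2.7) and (3.2),

$$\pi_j\ge(1-\eta)\,e_j\min\{1,\ s_je_j^{-a}\}.$$

If $s_j\le e_j^a$, this gives $(1-\eta)s_j\le\pi_je_j^{a-1}\le\pi_je_j^{\nu-1}$. If $s_j>e_j^a$, it gives $\pi_j\ge(1-\eta)e_j$, and then (2.5) and Lemma 4.1 yield

$$s_j^2\le\frac{\pi_j}{\tau_j}\le\frac{\pi_j^2}{(1-\eta)\,c\,e_j^{1+b}}.$$

In both cases $s_j\le C\pi_je_j^{\nu-1}$, with $C$ independent of $j$. By the acceptance test and concavity of $e\mapsto e^\nu$,

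$$s_j\le\frac C\gamma\,(e_j-e_{j+1})\,e_j^{\nu-1}\le\frac{C}{\gamma\nu}\big(e_j^\nu-e_{j+1}^\nu\big).$$

So $\sum s_j<\infty$, and $x^j$ converges to some $\bar x$.

ii) To prove criticality we adapt the comparison of $\rho$ and $\widetilde\rho$ from [10]. Suppose $\bar x$ is not critical. Then $\phi(z,\bar x)<f(\bar x)$ for some $z$. By continuity there are $\Delta,t>0$ such that $f(x^j)-\phi(z,x^j)\ge\Delta$ and $\|z-x^j\|\le t$ for large $j$.

Consider any trial step $y$ at such an iterate $x=x^j$, and let $s=\|y-x\|$. By (2.7) we have $\pi\ge\Delta\min\{1,s/t\}$. The subgradients of $\phi_k(\cdot,x)$ at $x$ lie in $\partial f(x)$, so $\pi\le Gs$, where $G$ is a Lipschitz constant of $f$ near $\bar x$. With (2.5) this gives $s\le G/\tau$. Since $f(y)-\phi(y,x)\le o(s)$ uniformly near $\bar x$, there is $T$ such that $\tau\ge T$ implies

$$\widetilde\rho-\rho=\frac{f(y)-\phi(y,x)}{\pi}<\widetilde\gamma-\gamma.$$

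A parameter $\tau\ge T$ is therefore never doubled for large $j$, and the sequence $\tau_j$ is bounded.

Now apply (2.6) to the point $x^j+\lambda(z-x^j)$, where $0<\lambda\le1$. This gives $\pi_j\ge\lambda\Delta-\frac14\tau_j\lambda^2t^2$. For a small fixed $\lambda$ the right hand side is bounded away from zero, which contradicts $\gamma\pi_j\le e_j\to0$. □

## 5 Failure Below the Threshold

The condition $\Gamma+\kappa>1$ cannot be relaxed to any smaller bound, even for maxima of quadratics.

**Theorem 5.1.** *Let $\Gamma+\kappa<1$. There exist a maximum of four quadratics on $\mathbb R^2$ with bounded level sets, and initial data, such that the algorithm with model (2.1), $\phi_k=\phi$ and $Q=0$ has exactly two accumulation points.*

*Proof.* i) Write $x=(u,w)$. Let $M=1+2/\kappa$ and $K\ge1$, and let $f_0$ be the maximum of

$$q_1=-uw,\qquad q_2=q_1+K(Mu-uw),\qquad q_3=q_1+K(-Mu-uw).$$

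Define $f$ as in Remark 2.2. Both $f$ and its model are invariant under $x\mapsto-x$.

Put $z=u/\tau$, $m=M+w$ and $z_*=4/(2+\kappa)$. Suppose $u>0$ and $(u,w,z)$ is close to $(0,-1,z_*)$. We claim that (2.3) is solved by

$$u^+=-\frac{u\delta}m,\qquad w^+=w+\delta,\qquad\text{where}\quad\delta=\frac{m(Mz-u^2)}{m^2+u^2}.$$

At $(0,-1,z_*)$ we have $\delta=2$ and $\delta/m=\kappa$. Hence $u^+<0$. At $x^+$ the linearizations of $q_1$ and $q_3$ both equal $Mu^+$, while that of $q_2$ has the smaller value $(1+2K)Mu^+$. So $x^+$ is optimal if some $\mu\in[0,K]$ satisfies

$$\tau\delta=(1+\mu)u,\qquad \tau(u^+-u)=w+\mu m.$$

The first equation gives $\mu=\delta/z-1$, which is close to $\kappa/2\in(0,1)$. The second is then equivalent to the formula for $\delta$. This proves the claim.

ii) Put $A=1+K(M+1)$. As $(u,w,z)\to(0,-1,z_*)$ with $u>0$, we have

$$f(x)/u\to A,\qquad f(x^+)/u\to\kappa A,\qquad \phi(x^+,x)/u\to-\kappa M.$$

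Hence $\rho\to(1-\kappa)A/(A+\kappa M)$. Fix $K$ so large that this limit exceeds $\Gamma$. Near $(0,-1,z_*)$ the step is then accepted, and $\tau$ is multiplied by $\kappa$.

iii) One serious step, followed by the reflection $x\mapsto-x$, is thus described by the smooth map

$$(u,w,z)\mapsto\Big(\frac{u\delta}m,\ -w-\delta,\ \frac{z\delta}{\kappa m}\Big).$$

It fixes $(0,-1,z_*)$, and its Jacobian there is

$$\begin{pmatrix}\kappa&0&0\\0&\kappa-1&-2/z_*\\0&-\kappa z_*&2\end{pmatrix}.$$

The lower block has characteristic polynomial $\lambda^2-(1+\kappa)\lambda-2$, with one root in $(-1,0)$ and one in $(1,\infty)$. The fixed point is therefore hyperbolic.

By the stable manifold theorem [13], each neighbourhood of the fixed point contains a manifold, tangent to the contracting eigenspace, whose orbits stay in that neighbourhood and converge to the fixed point. The contracting eigenspace contains the $u$-axis, so the manifold contains points with $u>0$. Positivity of $u$ is preserved along the orbit. Undoing the reflections, we obtain serious iterates with $x^{2j-1}\to(0,-1)$ and $x^{2j}\to(0,1)$. □

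## 6 Failure at the Threshold

The preceding orbit is unstable, and it does not decide the case of equality. We now settle both points for the value $\kappa=\frac12$ used in [10].

Newton's method multiplies $u$ by $\frac23$ when applied to $u^3=0$, and multiplies $v$ by $\frac34$ when applied to $v^4=0$. The product $uv$ is thus halved at each step, exactly like $\tau$. Linearization errors of size $uv$ can therefore move further variables $w$ by amounts which do not decay geometrically. We use this to make $w$ follow a slowly turning spiral.

**Theorem 6.1.** *There exist a maximum $f$ of finitely many polynomials of degree at most five on $\mathbb R^9$, with bounded level sets, and a nonempty open set $\Omega$ of initial data, with the following property. Let $\kappa=\frac12$ and $\Gamma\le\frac12$, and use model (2.1), $\phi_k=\phi$ and $Q=0$. Then for all initial data in $\Omega$ the accumulation points of the serious iterates form a circle.*

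*Proof.* i) *The function and the set $\Omega$.* Write $x=(u,v,w,\xi,\xi_0)$, where $u,v,\xi_0\in\mathbb R$, $\xi\in\mathbb R^3$ and $w=(\zeta,p)\in\mathbb R\times\mathbb C=\mathbb R^3$. Put

$$P(w)=(-\zeta^2,\ i\zeta p),\qquad E=\xi-uvP(w),\qquad E_0=\xi_0-uv\zeta,$$

$$f_0=|u^3|+|v^4|+\|E\|_1+K|E_0|+w^\top E,\qquad K\ge1.$$

Writing each of the six absolute values as $|h|=\max\{h,-h\}$ represents $f_0$ as a maximum of $64$ polynomials. Define $f$ as in Remark 2.2.

For a pair $(x,\tau)$ put

$$c=\frac{uv}{6\tau},\qquad d=(d^\zeta,d^p)=-\frac E\tau,\qquad d_0=-\frac{E_0}\tau.$$

Let $\Omega$ be the set of pairs satisfying

$$0<\zeta<\epsilon,\qquad\big||p|-\tfrac14\big|+2M\zeta<\tfrac18, \tag{6.1}$$

$$0<v<\zeta,\qquad 0<u<\zeta v,\qquad 1<c<2, \tag{6.2}$$

$$|d^\zeta+c\zeta^2|<\tfrac1{100}\zeta^2,\qquad|d^p-ic\zeta p|<M\zeta^2,\qquad|d_0-c\zeta-7c^2\zeta^2|<\tfrac14\zeta^2. \tag{6.3}$$

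This set is open. It is nonempty, since we may choose $w,v,u,\tau$ in this order and then adjust $d,d_0$ by means of $\xi,\xi_0$.

We shall fix first a large $M\ge3$, then a small $\epsilon$, and finally a large $K$. The constants in the symbols $O(\cdot)$ below do not depend on these choices. Since (6.1) gives $M\zeta<1$, we have on $\Omega$

$$d^\zeta=O(\zeta^2),\qquad d^p,\ d_0=O(\zeta),\qquad E,\ E_0=O(uv),\qquad uv<\zeta^3.$$

ii) *The tangent program.* Let $(x,\tau)\in\Omega$. Denote the components of $y-x$ by $\delta u,\delta v,\delta,\delta\xi,\delta\xi_0$, where $\delta=(\delta^\zeta,\delta^p)$ is the increment of $w$. Let $\widehat E,\widehat E_0$ be the linearizations of $E,E_0$ at $x$, evaluated at $y$. Then

$$\phi_0(y,x)=|u^3+3u^2\delta u|+|v^4+4v^3\delta v|+\|\widehat E\|_1+K|\widehat E_0|+w^\top\widehat E+E^\top\delta.$$

The six absolute values vanish on the affine subspace given by $\delta u=-u/3$, $\delta v=-v/4$ and

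$$\delta\xi=-E+uv\big(P'(w)\delta-\tfrac7{12}P(w)\big),\qquad\delta\xi_0=-E_0+uv\big(\delta^\zeta-\tfrac7{12}\zeta\big). \tag{6.4}$$

On this subspace $\phi_0(y,x)=E^\top\delta$. Let $x^+$ minimize $\phi_0(y,x)+\frac\tau2\|y-x\|^2$ over it. The optimality condition in $\delta$ is

$$\delta=d-uv\big(P'(w)^\top\delta\xi+(\delta\xi_0,0)\big). \tag{6.5}$$

For small $\epsilon$, equations (6.4) and (6.5) give

$$\delta\xi,\ \delta\xi_0=O(uv),\qquad\delta=d+O(\zeta^3). \tag{6.6}$$

To see that $x^+$ is optimal on the whole space, we need multipliers $\mu_1,\mu_2\in[-1,1]$, $\mu\in[-1,1]^3$ and $\mu_0\in[-K,K]$ for the absolute values. Put $S=P(w)^\top\delta\xi+\zeta\,\delta\xi_0=O(uv)$. Stationarity in $\xi,\xi_0,u,v$ reads

$$\mu=-w-\tau\delta\xi,\qquad\mu_0=-\tau\delta\xi_0,\qquad3u^2\mu_1=\tau\big(\tfrac u3-vS\big),\qquad4v^3\mu_2=\tau\big(\tfrac v4-uS\big).$$

With these values, stationarity in $w$ is exactly (6.5). By (6.2),

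$$\mu_1=O(\tau/u)=O(v)=O(\zeta),\qquad\mu_2=O(\tau/v^2)=O(u/v)=O(\zeta).$$

The coordinates of $w$ are at most $\frac38$ in modulus. All multipliers are therefore admissible for small $\epsilon$, and $x^+$ solves the tangent program.

iii) *Invariance of $\Omega$.* We show that $(x^+,\tau/2)\in\Omega$, marking the quantities attached to this pair by $+$. From (6.3) and (6.6) we get, for small $\epsilon$,

$$0.9\,\zeta^2\le\zeta-\zeta^+\le3\zeta^2,\qquad|p^+-(1+ic\zeta)p|\le(M+1)\zeta^2. \tag{6.7}$$

Hence $\big||p^+|-|p|\big|\le(M+2)\zeta^2\le2M(\zeta-\zeta^+)$, and (6.1) is preserved.

Next, $c^+=c$, $v^+=\frac34v$ and $u^+/v^+=\frac89u/v$, while $\zeta^+\ge\frac89\zeta$. So (6.2) is preserved.

By (6.4) we have $\xi^+=uv\big(\frac5{12}P(w)+P'(w)\delta\big)$, and similarly for $\xi_0^+$. With $u^+v^+=uv/2$ this yields

$$d^+=cP(w^+)+5c\big(P(w^+)-P(w)\big)-12c\,P'(w)\delta,\qquad d_0^+=c\zeta^+-7c\,\delta^\zeta.$$

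Now $\delta^\zeta=O(\zeta^2)$ and $\delta^p=O(\zeta)$. The first components of $P(w^+)-P(w)$ and $P'(w)\delta$ are therefore $O(\zeta^3)$, and their complex components are $O(\zeta^2)$. The first two inequalities in (6.3) are thus preserved, provided $M$ is a sufficiently large absolute constant and $\epsilon$ is small. For the third one,

$$|d_0^+-c\zeta^+-7c^2(\zeta^+)^2|=7c\,|\delta^\zeta+c(\zeta^+)^2|\le0.14\,\zeta^2+O(\zeta^3)<\tfrac14(\zeta^+)^2.$$

iv) *The acceptance test.* We have $\pi=f(x)+\tau d^\top\delta$, which is positive by (2.5). Put $Z=f(x)/\tau$ and $Z^+=2f(x^+)/\tau$. Then $\rho>\frac12$ is equivalent to $Z-Z^+>d^\top\delta$. Since $d_0>0$ on $\Omega$,

$$Z=\frac{u^3+v^4}\tau+\big(\|d\|_1-w^\top d\big)+Kd_0.$$

The first term decreases in the step, because $2(\frac23)^3<1$ and $2(\frac34)^4<1$.

By (6.3) at both pairs, and since $P(w^+)-P(w)=O(\zeta^2)$, we have $d^+-d=O(M\zeta^2)$. Also $d,\delta=O(\zeta)$. So the second term changes by $O(M\zeta^2)$, and $d^\top\delta=O(\zeta^2)$.

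Finally, (6.3) and (6.7) give $d_0-d_0^+\ge c(\zeta-\zeta^+)-\frac12\zeta^2\ge0.4\,\zeta^2$. Altogether

$$Z-Z^+-d^\top\delta\ge\big(0.4K-O(M)\big)\zeta^2.$$

Fix $K$ so large that this is positive. Then $\rho>\frac12\ge\Gamma$ throughout $\Omega$. Every trial step is accepted, $\tau$ is halved each time, and the algorithm remains in $\Omega$.

v) *The accumulation points.* By (6.7) we have $\zeta_j\downarrow0$ and $\sum\zeta_j^2<\infty$. Since $\zeta_{j+1}\ge\zeta_j(1-3\zeta_j)$ and $\zeta_j\to0$, we also have $\sum\zeta_j=\infty$. Moreover $|p_j|>\frac18$ and

$$p_{j+1}/p_j=1+ic\zeta_j+O(M\zeta_j^2).$$

Hence $|p_j|$ has a positive limit. The increments of $\arg p_j$ tend to zero and have infinite sum, so $p_j$ accumulates at every point of a circle. All other coordinates of $x^j$ tend to zero. □

Theorems 4.2 and 6.1 together give the exact range of $\Gamma$.

**Corollary 6.2.** *Fix the parameters of Algorithm 1 of [10], and use $Q=0$ and model (2.1). Then the following are equivalent:*

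1. *The serious iterates converge for every max-function with tame $C^1$ pieces and bounded level sets, all initial data and all admissible working models.*
2. *For every maximum of polynomials with bounded level sets, the serious iterates obtained with $\phi_k=\phi$ converge for almost all initial data.*
3. $\Gamma>\frac12$.

## 7 Eigenvalue Optimization

The model (2.2) has curvature of its own. It may therefore predict only a small part of the remaining gap, so that $\tau$ is reduced at every step while $f$ decreases slowly. No choice of $\Gamma$ prevents this.

**Theorem 7.1.** *Let $\kappa\in(0,1)$. There exist a symmetric matrix $F(x)$ with polynomial entries of degree at most three in $x\in\mathbb R^3$, and a nonempty open set of initial data, with the following property. The function $f=\lambda_1\circ F$ has bounded level sets. For every $\Gamma<1$ and all initial data in that set, the algorithm with model (2.2), $\phi_k=\phi$ and $Q=0$ has exactly two accumulation points.*

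*Proof.* i) Fix $\lambda\in(\sqrt\kappa,1)$. For $\theta\in(0,1)$, to be chosen later, put $\alpha=\lambda(1+\theta^2)$ and $\beta=\lambda\theta$. With $x=(u,v,w)$ let

$$g(x)=-\tfrac\alpha2u^2+\beta uvw,\qquad A=\begin{pmatrix}1&u&v\\u&-1&0\\v&0&-1\end{pmatrix},$$

$$F(x)=\operatorname{diag}\big(A+(g-1)I,\ A+(g+w-2)I,\ A+(g-w-2)I,\ \|x\|^2-9\big).$$

Since $\lambda_1(A)=\sqrt{1+u^2+v^2}$, the function $f$ is as in Remark 2.2, with

$$f_0=N(u,v)+g(x)+\max\{0,|w|-1\},\qquad N(u,v)=\sqrt{1+u^2+v^2}-1.$$

The model $\phi_0$ linearizes $g$ and keeps the other two terms. Both $f$ and $\phi$ are invariant under the reflection $(u,v,w)\mapsto(u,-v,-w)$.

ii) Suppose $w=1$ and $u>0$. Put $t=v/u$ and $z=\tau/u^2$, and let $(u,t,z)$ be close to $(0,\theta,0)$. The tangent program separates into a program in $w$ and a program in $(u,v)$. The first has the solution $w^+=-1$, because

$$0<\beta uv-\tau(1+w)<1. \tag{7.1}$$

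The solution of the second is characterized by

$$(\omega+\tau)u^+=(\alpha+\tau)u-\beta v,\qquad(\omega+\tau)v^+=\tau v-\beta u, \tag{7.2}$$

where $\omega=(1+(u^+)^2+(v^+)^2)^{-1/2}$. By the implicit function theorem, $\omega$ is a smooth function of $(u,t,z)$ near $(0,\theta,0)$, and $\omega=1+O(u^2)$.

Suppose the step is accepted and $\tau$ is multiplied by $\kappa$. After the reflection we again have $w=1$, and $(u,t,z)$ has been replaced by

$$\Psi(u,t,z)=\Big(\ell u,\ \frac{\beta-\tau t}{\alpha-\beta t+\tau},\ \frac{\kappa z}{\ell^2}\Big),\qquad\ell=\frac{\alpha-\beta t+\tau}{\omega+\tau},\quad\tau=zu^2.$$

Since $\alpha-\beta\theta=\lambda$, the smooth map $\Psi$ fixes $(0,\theta,0)$. Its Jacobian there is $\operatorname{diag}(\lambda,\theta^2,\kappa/\lambda^2)$. So $\Psi$ is a contraction of every sufficiently small open ball $V$ about this point. It preserves the conditions $u>0$ and $z>0$.

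iii) By (7.2), the predicted decrease is

$$\pi=\tfrac12\big((u^+-u)^2+(v^+-v)^2\big)+2\beta uv+O(u^4).$$

As $(u,t,z)\to(0,\theta,0)$ we also have $2f(x)/u^2\to1-\lambda+(1+\lambda)\theta^2$ and $f(x^+)/f(x)\to\lambda^2$. Consequently

$$\rho\to\frac{(1-\lambda^2)\big(1-\lambda+(1+\lambda)\theta^2\big)}{(1-\lambda)^2+\big((1+\lambda)^2+4\lambda\big)\theta^2}.$$

This expression tends to $1+\lambda$ as $\theta\to0$. Fix $\theta$ so that it exceeds $1$. Then take $V$ so small that $\rho>1>\Gamma$ and (7.1) hold at all its points with $u,z>0$.

From such a point the algorithm follows $\Psi$ forever. Undoing the reflections, we find that the iterates alternate between $w=1$ and $w=-1$, while $(u,v)\to0$.

iv) Finally, perturb such initial data slightly in all coordinates, including $w$. The strict inequalities (7.1) and $\rho>1$ persist, and the step depends continuously on the data. After one step we again have $w=-1$ exactly, and the reflected state lies in $V$ with $u,z>0$. This gives the required open set. □

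**Remark 7.2.** The same computation shows that Theorem 4.2 does not extend to all constant positive semidefinite matrices $Q$. In [10] the term $\frac12(y-x)^\top Q(y-x)$ is added to $\phi_k$ and $\phi$, both in the tangent program and in the two quotients. Replace $N$ above by $\frac12(u^2+v^2)$, so that $f$ becomes a maximum of four polynomials. Use model (2.1) and $Q=\operatorname{diag}(1,1,0)$. The second order term restores exactly the curvature of $N$, and parts ii)–iv) apply with $\omega=1$.

**Remark 7.3.** In all our counterexamples $\tau$ decreases to zero and can be taken arbitrarily small from the start. They are therefore consistent with [12], and they are unaffected by the safeguard against large $\tau$ in [10, Corollary 6.7]. We have not decided the case $\Gamma+\kappa=1$ for $\kappa\ne\frac12$, nor the case $\Gamma=\kappa=\frac12$ for quadratic pieces. We also do not know whether convergence can fail with the three-plane working models of [10, Remark 3.8].
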